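# The exact range of Besov approximation with wave packets from a refinable function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a bounded, compactly supported refinable function on $\mathbb R^d$ with finite mask and nonzero integral. We study best $m$-term approximation in $L_p$, $1<p<\infty$, from the dyadic affine system generated by finitely many nonzero finite combinations of the integer shifts of $\phi$. We give necessary and sufficient conditions for the approximation class of order $\alpha/d$ to be the usual interpolation space between $L_p$ and a Besov space. The conditions do not depend on the oversampling ratio, and no independence of the shifts of $\phi$ is needed. Within the range allowed by the smoothness and the Strang–Fix order of $\phi$, there is exactly one obstruction: if the Fourier transforms of all generators vanish on a common line through the origin, the characterization holds only for $\alpha<d(1-1/p)$.

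## 1. Introduction

Wavelets and framelets are usually obtained by filtering a refinable function. Throughout this paper $\phi\in L_\infty(\mathbb R^d)$ has compact support, $\int\phi\ne0$, and

$$\phi=\sum_{k\in\mathbb Z^d}a_k\,\phi(2\cdot-k)\tag{1.1}$$

with a finitely supported mask $\{a_k\}$. By a *wave packet* we mean a nonzero finite linear combination of the integer shifts of $\phi$. A finite nonempty set $\Psi$ of wave packets and an integer $K\ge0$ determine the dictionary

$$X_K(\Psi):=\{\psi(2^j\cdot-k/2^K):\ j\in\mathbb Z,\ k\in\mathbb Z^d,\ \psi\in\Psi\}.$$

Thus $K=0$ means no oversampling. We write $X(\phi):=X_0(\{\phi\})$.

Fix $1<p<\infty$. For a dictionary $X$, let $\Sigma_m(X)$ be the set of linear combinations of at most $m$ of its elements, and let $\sigma_m(f,X)$ be the $L_p$-distance from $f$ to $\Sigma_m(X)$. The class $\mathcal A^{r}_q(L_p,X)$, $r>0$, $0<q\le\infty$, is defined by the finiteness of

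$$\|f\|_p+\Big(\sum_{m\ge1}\big(m^r\sigma_m(f,X)\big)^q\frac1m\Big)^{1/q},$$

with a supremum if $q=\infty$. For $\gamma>0$ put $1/\tau(\gamma):=\gamma/d+1/p$. Let $B^\gamma$ consist of the functions in $L_p$ that belong to $\dot B^\gamma_\tau(L_\tau)$, $\tau=\tau(\gamma)$, with the homogeneous quasi-norm. The space

$$\mathcal B^\alpha_q:=(L_p,B^\gamma)_{\alpha/\gamma,q},\qquad 0<\alpha<\gamma,$$

does not depend on $\gamma$. It is the approximation class of order $\alpha/d$ of a sufficiently regular wavelet basis [9, 10]. We ask when

$$\mathcal A^{\alpha/d}_q(L_p,X_K(\Psi))=\mathcal B^\alpha_q.\tag{1.2}$$

For generators of wavelet bi-frames, (1.2) is known in a range limited by the vanishing moments of the dual frame [4, 12]. Gribonval and Nielsen [13], for splines, and Borup, Gribonval and Nielsen [4] removed this limitation by oversampling MRA-based frames twice. General wave packets were considered by Borup and Nielsen [5]; see also [6]. Theorem 3.2 of the report [5] states (1.2) for $\phi\in W^s(L_\infty)$, $\alpha<s$, and all $K$ beyond an unspecified $K_0$. For $d>1$ it assumes that the shifts of $\phi$ are locally linearly independent, in order to use the Bernstein inequality of Jia [15]. Such inverse estimates depend on the structure of the dictionary: Nielsen [18] recently disproved them for freely translated and dilated Gaussians when $d\ge2$.

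Our main result, Theorem 3.5, decides (1.2) for all $\alpha$, $q$ and $K$. Let $N$ be the *Strang–Fix order* of $\phi$, the largest integer such that $\partial^\nu\hat\phi(2\pi k)=0$ for $|\nu|<N$ and $k\in\mathbb Z^d\setminus\{0\}$. Call $\Psi$ *degenerate* if there is a line through the origin on which every $\hat\psi$, $\psi\in\Psi$, vanishes identically. This never happens for $d=1$. We prove that (1.2) holds if and only if

$$\alpha<N,\qquad \phi\in B^\alpha,\qquad\text{and, if $\Psi$ is degenerate,}\quad \alpha<d(1-1/p).$$

So one may take $K_0=0$, local linear independence is unnecessary, and the condition $\alpha<s$ is replaced by the exact one. The last condition also shows that the theorem of the report [5] needs a correction when $d\ge2$ (Remark 3.7).

Section 2 contains the Jackson inequality. It rests on two observations. First, the *finite* linear span of $X_0(\Psi)$ always contains all filtered versions of $\phi$ coming from a dilation invariant ideal of filters, and this ideal contains a product of difference operators. Second, for $\alpha<d(1-1/p)$ such a product costs nothing in the approximation rate, by a multiparameter Calderón–Zygmund decomposition. In Section 3 we prove a Bernstein inequality and the necessity of the three conditions, and we apply the result to framelets.

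## 2. Jackson inequalities without oversampling

We first fix notation and recall the standard facts that are used below.

Let $\mathcal D$ be the set of dyadic cubes and $Q_0=[0,1)^d$. The cube $Q=2^{-j}(Q_0+k)$ has *level* $j$, and we put $F_Q:=|Q|^{-1/p}F(2^j\cdot-k)$. Let $\{\eta^e\}$ be the $2^d-1$ Meyer wavelets and expand $f\in L_p$ as $\sum c^e_Q\eta^e_Q$. Then

$$|f|_{B^\gamma}\asymp\|c\|_{\ell^{\tau(\gamma)}},\qquad \|f\|_{\mathcal B^\alpha_q}\asymp\|c\|_{\ell^{\tau(\alpha),q}},\tag{2.1}$$

and every sequence in these spaces occurs [9, 16]. We use $\|c\|_{\ell^{\tau(\gamma)}}$ as the quasi-norm of $B^\gamma$. Note that $B^\gamma\hookrightarrow L_p$ and $\mathcal B^\alpha_{\tau(\alpha)}=B^\alpha$.

The equivalences (2.1) also hold for compactly supported orthonormal wavelets whose regularity is large compared with the exponents in use. Fix such a basis. Let $\beta_Q(f)$ be the sum of the absolute values of the coefficients of $f$ on $Q$ in this basis, normalized as above.

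Choose a closed cube $U$ concentric with $Q_0$ that contains $Q_0$, the supports of $\phi$ and of these wavelets, and the set $[0,2]^d-\operatorname{supp}\phi$. Put $Q^*:=2^{-j}(U+k)$. Then $Q\subset P$ implies $Q^*\subset P^*$, and

$$\beta_Q(f)\lesssim|Q|^{1/p-1}\int_{Q^*}|f|.\tag{2.2}$$

In particular, if $f$ is bounded and supported in a fixed ball, then $\sum_{|Q|>1}\beta_Q(f)^\tau\lesssim\|f\|_\infty^\tau$ for every $\tau>0$.

Let $V_j$ be the space of all locally finite sums $\sum_kc_k\phi(2^j\cdot-k)$. We have $V_j\subset V_{j+1}$, and $V_0|_U$ is finite dimensional. Let $V^\circ$ be the finite linear span of the functions $\phi(2^j\cdot-k)$, $j\ge0$. By the Strang–Fix theory [19, 3], $V_0$ contains the polynomials of degree less than $N$, so $N<\infty$. Moreover, for $h\in C_c^\infty$ there are quasi-interpolants $v_l\in V_l\cap V^\circ$, $l\ge0$, supported in a ball independent of $l$, with

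$$\|h-v_l\|_\infty\lesssim2^{-lN}.\tag{2.3}$$

The decreasing rearrangement of a sequence $u$ is denoted by $\{u_n^*\}$. Part (a) of the first lemma is a familiar estimate; compare [20].

**Lemma 2.1.** *(a) If $1<t<\infty$ and $F$ is bounded with compact support, then*

$$\Big\|\sum_{Q\in\mathcal D}|u_Q|\,|Q|^{-1/t}|F(2^j\cdot-k)|\Big\|_t\lesssim\sum_{n\ge1}n^{1/t-1}u_n^*.$$

*(b) Let $\phi\in B^\gamma$ and $\tau=\tau(\gamma)$. If $P$ has level $j$ and $v\in V_j$, then*

$$\Big(\sum_{Q\subset P}\beta_Q(v)^\tau\Big)^{1/\tau}\lesssim|P|^{1/p}\|v\|_{L_\infty(P^*)}.$$

*(c) For each finite dimensional $E\subset L_\infty(U)$ there is $\varepsilon_0>0$ such that $\|v\|_{L_\infty(U)}\lesssim\|v\|_{L_1(U\setminus A)}$ whenever $v\in E$ and $|A|\le\varepsilon_0$.*

*Proof.* (a) Suppose $u$ is the indicator of a finite set $\Gamma$. The supports have bounded overlap on each level, and the heights $|Q|^{-1/t}$ form a geometric progression. Hence the $t$-th power of the sum is at most a constant times $\sum_{Q\in\Gamma}|Q|^{-1}\chi_{\operatorname{supp}F}(2^j\cdot-k)$, and the norm is $\lesssim(\#\Gamma)^{1/t}$. For general $u$, split the rearrangement into dyadic blocks.

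(b) Rescale to $P=Q_0$ and expand $v|_U$ in a basis of $V_0|_U$ consisting of restrictions of shifts of $\phi$.

(c) We have $\|v\|_\infty\le C\|v\|_{L_1(U)}\le C\|v\|_{L_1(U\setminus A)}+C\varepsilon_0\|v\|_\infty$. Take $\varepsilon_0=1/(2C)$. $\square$

Let $R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. For $c=\sum c_kz^k\in R$ put $c(T)f:=\sum c_kf(\cdot-k)$, and use the same notation for sequences. Let $Df:=f(2\cdot)$ and $\kappa(z):=(z_1^2,\dots,z_d^2)$. Then

$$c(T)D=D\,(c\circ\kappa)(T),\qquad \phi=D\,a(T)\phi.\tag{2.4}$$

Write $\psi=b_\psi(T)\phi$ for $\psi\in\Psi$. Let $W$ be the finite linear span of the functions $\psi(2^j\cdot-k)$ with $\psi\in\Psi$, $j\ge0$, $k\in\mathbb Z^d$. The next proposition takes the place of oversampling.

**Proposition 2.2.** *There is an ideal $\mathfrak a\subset R$ with the following properties.*

1. *$c(T)v\in W$ for all $c\in\mathfrak a$ and $v\in V^\circ$.*
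2. *Every common zero of $\mathfrak a$ in $(\mathbb C^*)^d$ is a zero of each $b_\psi$.*
3. *$\mathfrak a$ contains a product $\Delta=\prod_{i=1}^n(1-z^{v_i})$ with $n\ge1$ and $v_i\in\mathbb Z^d\setminus\{0\}$.*

*Proof.* The space $W$ is invariant under integer shifts and under $D$. Hence

$$\mathfrak i:=\{c\in R:\ c(T)\phi\in W\}$$

is an ideal containing every $b_\psi$. By (2.4), $c(T)\phi=D\,(a\cdot c\circ\kappa)(T)\phi$. Therefore

$$c\circ\kappa\in\mathfrak i\quad\Longrightarrow\quad c\in\mathfrak i.\tag{2.5}$$

Let $Y\subset(\mathbb C^*)^d$ be the zero set of $\mathfrak i$, and let $I(Y)$ be the ideal of all Laurent polynomials vanishing on $Y$. By the Nullstellensatz, $\mathfrak a:=I(Y)^M\subset\mathfrak i$ for some $M\ge1$. Property 2 is immediate.

The map $\kappa$ is a finite morphism, so it takes irreducible closed sets to irreducible closed sets of the same dimension. If $c$ vanishes on $\kappa(Y)$, then $c^M\circ\kappa\in\mathfrak i$, so $c$ vanishes on $Y$ by (2.5). As $\kappa(Y)$ is closed, it follows that $Y\subset\kappa(Y)$.

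We claim that $\kappa$ permutes the irreducible components of $Y$. Assume this for the components of dimension greater than $r$, and let $C$ be a component of dimension $r$. Then $C\subset\kappa(C')$ for some component $C'$. If $\dim C'>r$, then $\kappa(C')$ is a component of $Y$ strictly containing $C$, which is impossible. Thus $\dim C'=r$ and $C=\kappa(C')$. There are finitely many components of dimension $r$, so the claim follows by descending induction.

In particular $\kappa(Y)=Y$, and $c\in\mathfrak a$ implies $c\circ\kappa\in\mathfrak a$. For $c\in\mathfrak a$ and $j\ge0$ we obtain

$$c(T)\big[\phi(2^j\cdot-k)\big]=D^j\,(z^k\cdot c\circ\kappa^j)(T)\phi\in D^jW\subset W.$$

This proves property 1.

It is known that a subvariety preserved by a power map is a torsion coset (see [14], and [1] for related results). We prove the part that is needed for property 3. Let $C$ be a component of $Y$, choose $r\ge1$ with $\kappa^r(C)=C$, and put $L=2^r$. Write one of the $b_\psi$ as $\sum_{k\in A}b_kz^k$ with all $b_k\ne0$.

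Suppose that none of the monomials $z^{k-k'}$, with $k\ne k'$ in $A$, is constant on $C$. Then there are a smooth point $y\in C$ and a tangent vector at $y$ on which none of their differentials vanishes. Take a holomorphic curve $t\mapsto y\exp w(t)$ in $C$, with $w(0)=0$, having this tangent; the operations are coordinatewise. The numbers $\lambda_k=k\cdot w'(0)$, $k\in A$, are distinct. Since $b_\psi$ vanishes on $\kappa^{rn}(C)=C$, for each $t\in\mathbb C$ and all large $n$ we have

$$\sum_{k\in A}b_k\,y^{L^nk}\exp\big(L^nk\cdot w(t/L^n)\big)=0.$$

Normalize the vector $(b_ky^{L^nk})_{k\in A}$ to length one and pass to a convergent subsequence. In the limit we get a nontrivial linear relation among the functions $e^{\lambda_kt}$, a contradiction.

Hence $z^v$ equals a constant $\zeta\ne0$ on $C$ for some $v\ne0$. From $\kappa^r(C)=C$ we get $\zeta^L=\zeta$, so $1-z^{(L-1)v}$ vanishes on $C$. Let $\Delta$ be the $M$-th power of the product of these binomials over all components. If $Y$ is empty, take $\Delta=1-z_1$. $\square$

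Next we approximate the Meyer wavelets by functions from $V^\circ$ or $W$, so closely that they still yield a basis. This is the small perturbation method of Kyriazis and Petrushev [17]. Fix $\alpha>0$ and put $\tau=\tau(\alpha)$, $\mu=\min(1,\tau)$. For $F\in L_p$, let $[F]$ be the best constant in

$$\Big|\sum_Qc_QF_Q\Big|_{B^\alpha}\le[F]\,\|c\|_{\ell^\tau},\qquad c\text{ finitely supported}.$$

The quantity $[\,\cdot\,]^\mu$ is countably subadditive on series converging in $L_p$. It is unchanged by integer shifts of $F$, which only permute the functions $F_Q$.

**Lemma 2.3.** *Let $\gamma>\alpha$.*

*(a) If $F$ is supported in a fixed ball, then $[F]\lesssim\|F\|_\infty+|F|_{B^\gamma}$.*

*(b) On the Schwartz class $\mathcal S$, $[\,\cdot\,]$ is dominated by a continuous seminorm.*

*(c) Suppose $\gamma<N$ and $\phi\in B^\gamma$. Then $\inf_{v\in V^\circ}[D^jc(T)(h-v)]=0$ for all $h\in\mathcal S$, $c\in R$ and $j\ge0$.*

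*Proof.* (a) Normalize the right-hand side to be $1$, and put $\tau_1=\tau(\gamma)<\tau$. It suffices to bound the matrix $M(Q,P)=\beta_Q(F_P)$ on $\ell^\tau$. A matrix with at most $n$ nonzero entries in each row has norm at most

$$n^{(1-1/\tau)_+}\sup_P\Big(\sum_Q|M(Q,P)|^\tau\Big)^{1/\tau}.$$

Split $M$ according to the level $l$ of $Q$ minus the level of $P$.

For $l\ge0$, each row has $O(1)$ nonzero entries. They are $O(2^{-ld/p})$ by (2.2), and the columns are bounded in $\ell^{\tau_1}$. The norm of this part is therefore $O(2^{-ld(1-\tau_1/\tau)/p})$.

For $l<0$, the entries are $O(2^{-|l|d(1-1/p)})$. There are $O(1)$ nonzero entries in each column and $O(2^{|l|d})$ in each row. Since $(1-1/\tau)_+<1-1/p$, the norms decay geometrically in this case too.

(b) Use a smooth partition of unity by integer shifts of one function, and apply (a) to the pieces.

(c) By (b) we may assume $h\in C_c^\infty$. If $v\in V_l$, $l\ge0$, is supported in a fixed ball, then $|v|_{B^\gamma}\lesssim2^{l\gamma}\|v\|_\infty$. This follows from Lemma 2.1(b) on the levels $\ge l$ and from (2.2) on the others. For the functions in (2.3) we get $|v_{l+1}-v_l|_{B^\gamma}\lesssim2^{l(\gamma-N)}$. Thus $v_l\to h$ in both $B^\gamma$ and $L_\infty$. Apply (a) to $D^jc(T)(h-v_l)$. $\square$

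For degenerate $\Psi$ we have to work with the differences $\Delta(T)v$ alone. The following decomposition makes this possible. Its proof adapts the area function argument of Chang and Fefferman [7] to the directions $v_1,\dots,v_n$, which may be linearly dependent or repeated.

**Proposition 2.4.** *Let $\Delta=\prod_{i=1}^n(1-z^{v_i})$ with $v_i\in\mathbb Z^d\setminus\{0\}$, and let $1<\tau<\infty$. For each $c\in\ell^\tau(\mathbb Z^d)$ and $\lambda>0$ there is a finitely supported sequence $u$ such that*

$$\#\operatorname{supp}u\le C\lambda^{-\tau}\|c\|_\tau^\tau,\qquad \|c-\Delta(T)u\|_r^r\le C_r\lambda^{r-\tau}\|c\|_\tau^\tau\quad(\tau\le r<\infty).$$

*The constants do not depend on $c$ or $\lambda$.*

*Proof.* For $l\ge0$ define

$$A_{i,l}:=2^{-l}\sum_{0\le\nu<2^l}T^{\nu v_i},\qquad H_{i,l}:=\tfrac12\big(1-T^{2^lv_i}\big)A_{i,l}.$$

Then $H_{i,l}H_{i,l}^*=A_{i,l}A_{i,l}^*-A_{i,l+1}A_{i,l+1}^*$, and $A_{i,l}\to0$ strongly on $\ell^r$ for $1<r<\infty$. For $\mathbf l=(l_1,\dots,l_n)$ put $H_{\mathbf l}:=\prod_iH_{i,l_i}$. Summing over increasing boxes, we get

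$$\sum_{\mathbf l}H_{\mathbf l}H_{\mathbf l}^*=I\quad\text{strongly on }\ell^r.\tag{2.6}$$

Let $\mu_{\mathbf l}$ be the image of the uniform probability measure on $\{\nu\in\mathbb Z^n:|\nu_i|\le2^{l_i+1}\}$ under $\nu\mapsto\sum\nu_iv_i$. It is symmetric. Moreover, $H_{\mathbf l}=\Delta(T)p_{\mathbf l}(T)$, where the coefficients of $p_{\mathbf l}\in R$ are supported in $\operatorname{supp}\mu_{\mathbf l}$. Define the area function

$$Gc:=\Big(\sum_{\mathbf l}\mu_{\mathbf l}*|H_{\mathbf l}^*c|^2\Big)^{1/2}.$$

We claim that

$$\|Gc\|_r\lesssim\|c\|_r,\qquad1<r<\infty.\tag{2.7}$$

For one direction, identify each coset of $\mathbb Zv_i$ with $\mathbb Z$. The area function is then the pointwise norm of the convolution operator

$$c\mapsto\big((H_{i,l}^*c)(x-\nu)\big)_{l\ge0,\ |\nu|\le2^{l+1}},$$

with values in the Hilbert space in which the entry $(l,\nu)$ has weight $(2^{l+2}+1)^{-1}$. This operator is an isometry on $\ell^2$. Let $\mathbf h$ be its kernel, and let $|x|\ge2|y|>0$. The entries of $\mathbf h(x-y)-\mathbf h(x)$ vanish unless $2^l\gtrsim|x|$. For each such $l$, only $O(|y|)$ of them are nonzero, and they are $O(2^{-l})$. Hence

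$$\|\mathbf h(x-y)-\mathbf h(x)\|\lesssim|y|^{1/2}|x|^{-3/2},$$

which gives Hörmander's condition. By the vector-valued Calderón–Zygmund theorem [2], in its version for $\mathbb Z$, the operator is bounded on $\ell^r$, also for Hilbert space valued $c$. Composing these operators for $i=1,\dots,n$ gives (2.7).

Put $\Omega:=\{Gc>\lambda\}$, so that $\#\Omega\lesssim\lambda^{-\tau}\|c\|_\tau^\tau$. Define

$$E_{\mathbf l}:=\{\mu_{\mathbf l}*\chi_\Omega>1/2\},\qquad u:=\sum_{\mathbf l}p_{\mathbf l}(T)\big(\chi_{E_{\mathbf l}}H_{\mathbf l}^*c\big).$$

The sum is finite, because $\|\mu_{\mathbf l}\|_\infty\to0$ as $|\mathbf l|\to\infty$.

Let $M_i$ be the centered discrete maximal operator in the direction $v_i$, and let $\mathbf 1=(1,\dots,1)$. Comparing the boxes in $\mathbb Z^n$, we see that $\mu_{\mathbf l}\le2^n\mu_{\mathbf l+\mathbf 1}(\cdot+w)$ for $w\in\operatorname{supp}\mu_{\mathbf l}$. Consequently

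$$\operatorname{supp}u\subset\bigcup_{\mathbf l}\big(E_{\mathbf l}+\operatorname{supp}\mu_{\mathbf l}\big)\subset\{M_1\cdots M_n\chi_\Omega>2^{-n-1}\}.$$

Each $M_i$ is bounded on $\ell^2$, so $\#\operatorname{supp}u\lesssim\#\Omega$.

Finally, $\mu_{\mathbf l}*\chi_{\Omega^c}\ge1/2$ outside $E_{\mathbf l}$. For finitely supported $g$, (2.6) and the Cauchy–Schwarz inequality give

$$\begin{aligned}
|\langle c-\Delta(T)u,g\rangle|
&\le\sum_{\mathbf l}\sum_{y\notin E_{\mathbf l}}|H_{\mathbf l}^*c(y)|\,|H_{\mathbf l}^*g(y)|\\
&\le2\sum_{x\notin\Omega}\sum_{\mathbf l}\mu_{\mathbf l}*\big(|H_{\mathbf l}^*c|\,|H_{\mathbf l}^*g|\big)(x)
\le2\sum_{x\notin\Omega}Gc(x)\,Gg(x).
\end{aligned}$$

By (2.7) and duality, $\|c-\Delta(T)u\|_r^r\lesssim\|\chi_{\Omega^c}Gc\|_r^r\le\lambda^{r-\tau}\|Gc\|_\tau^\tau$. Another application of (2.7) finishes the proof. $\square$

We now have the tools for the Jackson inequality.

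**Proposition 2.5.** *Let $0<\alpha<\gamma<N$ and $\phi\in B^\gamma$. If $\Psi$ is degenerate, assume also that $\alpha<d(1-1/p)$. Then*

$$\sigma_m(f,X_0(\Psi))\le Cm^{-\alpha/d}|f|_{B^\alpha},\qquad m\ge1,\ f\in B^\alpha.$$

*Proof.* Suppose $\theta^e\in V^\circ$ satisfy

$$\sum_e[\eta^e-\theta^e]^\mu\le1/2.\tag{2.8}$$

The Meyer synthesis operator is an isometry of $\ell^\tau$ onto $B^\alpha$. By a Neumann series, every $f\in B^\alpha$ therefore has an expansion

$$f=\sum_{e,Q}c^e_Q\theta^e_Q,\qquad\|c\|_\tau\lesssim|f|_{B^\alpha}.$$

We normalize so that $\|c\|_\tau=1$. Lemma 2.1(a) gives

$$\Big\|\sum_{e,Q}\varepsilon^e_Q\theta^e_Q\Big\|_p\lesssim\sum_{n\ge1}n^{1/p-1}\varepsilon_n^*.\tag{2.9}$$

If $g\in W$, then all the functions $g_Q$ lie in $\Sigma_C(X_0(\Psi))$ for some $C=C(g)$. Since $\|f\|_p\lesssim|f|_{B^\alpha}$, it is enough to approximate $f$ with $Cm$ terms and error $O(m^{-\alpha/d})$.

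*Nondegenerate case.* We show that the $\theta^e$ can be taken in $W$. Let $c_1,\dots,c_s$ generate the ideal $\mathfrak a$ of Proposition 2.2, and let $\xi\ne0$. For some $\psi\in\Psi$ the entire function $t\mapsto b_\psi(e^{-it\xi})$ is not identically zero, so it is nonzero at some $t=2^{-j}$, $j\ge0$. By property 2 and compactness, there is $J$ such that

$$\Lambda(\xi):=\sum_{j=0}^J\sum_{\nu=1}^s\big|c_\nu(e^{-i2^{-j}\xi})\big|^2>0\quad\text{on }\bigcup_e\operatorname{supp}\hat\eta^e.$$

Define $h^e_{j\nu}\in\mathcal S$ by

$$2^{-jd}\,\hat h^e_{j\nu}(2^{-j}\xi)=\overline{c_\nu(e^{-i2^{-j}\xi})}\ \hat\eta^e(\xi)/\Lambda(\xi).$$

Then $\eta^e=\sum_{j,\nu}D^jc_\nu(T)h^e_{j\nu}$. By Lemma 2.3(c) we can replace each $h^e_{j\nu}$ by an element of $V^\circ$ so that the resulting functions $\theta^e$ satisfy (2.8). They belong to $W$ by property 1.

Keep the $m$ largest terms in the expansion of $f$. By (2.9) the error is

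$$\lesssim\sum_{n\ge1}n^{1/p-1}(m+n)^{-1/\tau}\lesssim m^{-\alpha/d}.$$

*Degenerate case.* Now $1<\tau<p$. Choose $\theta^e\in V^\circ$ satisfying (2.8), by Lemma 2.3(c). Then $\Delta(T)\theta^e\in W$ by Proposition 2.2.

For each $e$ and each level $j$, regard the coefficients $c_Q^e$ of level $j$ as a sequence on $\mathbb Z^d$. Apply Proposition 2.4 to each of these sequences, with the same $\lambda=m^{-1/\tau}$. The resulting numbers $u^e_Q$ have $O(m)$ nonzero entries in total, so

$$S:=\sum_{e,Q}u^e_Q\,(\Delta(T)\theta^e)_Q\in\Sigma_{Cm}(X_0(\Psi)).$$

Moreover $f-S=\sum\varepsilon^e_Q\theta^e_Q$, where $\varepsilon=c-\Delta(T)u$ on each level. Taking $r=\tau$ and $r=2p$ in Proposition 2.4, we get $\|\varepsilon\|_r\lesssim\lambda m^{1/r}$ for these two exponents. Hence

$$\varepsilon_n^*\lesssim\lambda\min\{(m/n)^{1/\tau},(m/n)^{1/(2p)}\}.$$

Now (2.9) gives $\|f-S\|_p\lesssim\lambda m^{1/p}=m^{-\alpha/d}$. $\square$

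## 3. Approximation with wave packets and framelets

In this section we prove the matching Bernstein inequality, show that each hypothesis is needed, and deduce the characterization. As in [5], applying (1.1) $K$ times gives

$$\Sigma_m(X_K(\Psi))\subset\Sigma_{Cm}(X(\phi)),\tag{3.1}$$

with $C$ independent of $m$. The following inequality extends those of DeVore, Jawerth and Popov [10] and Jia [15].

**Proposition 3.1.** *If $\phi\in B^\gamma$, then for each $K\ge0$*

$$|S|_{B^\gamma}\le Cm^{\gamma/d}\|S\|_p,\qquad S\in\Sigma_m(X_K(\Psi)).$$

*Proof.* By (3.1) we may assume $S=\sum_{I\in\Gamma}s_I\phi_I$ with $\#\Gamma\le m$. Let $\tau=\tau(\gamma)$. For $Q\in\mathcal D$ put

$$S^Q:=\sum_{|I|\ge|Q|}s_I\phi_I,\qquad E_Q:=Q^*\cap\bigcup_{|I|<|Q|}I^*,\qquad w_Q:=\sum_{\substack{|I|\le|Q|\\ I^*\cap Q^*\ne\emptyset}}\frac{|I|}{|Q|},$$

where $I$ ranges over $\Gamma$. Then $S=S^Q$ on $Q^*\setminus E_Q$, and $|E_Q|\le|U|\,w_Q|Q|$. Each $I$ contributes to $O(1)$ cubes on each level, so

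$$\sum_Qw_Q^\delta\le C_\delta m,\qquad0<\delta\le1.\tag{3.2}$$

Take $\varepsilon_0$ from Lemma 2.1(c) for $V_0|_U$. Call $Q$ *light* if $w_Q\le\min(1/2,\varepsilon_0/|U|)$, and *heavy* otherwise. There are $O(m)$ heavy cubes.

Fix $1<r<p$ and let $F:=(M|S|^r)^{1/r}$, with $M$ the Hardy–Littlewood maximal operator. Then $\|F\|_p\lesssim\|S\|_p$. Put $g_Q:=|Q|^{1/p}\inf_QF$. By (2.2), $\beta_Q(S)\lesssim g_Q$ for every $Q$. For light $Q$, Lemma 2.1(c) gives

$$|Q|^{1/p}\|S^Q\|_{L_\infty(Q^*)}\lesssim g_Q.\tag{3.3}$$

Hölder's inequality then yields

$$\beta_Q(S-S^Q)\lesssim|Q|^{1/p-1}\int_{E_Q}\big(|S|+|S^Q|\big)\lesssim w_Q^{1-1/r}g_Q.$$

If $Q$ is light, no $I\in\Gamma$ of the same size has $I^*\cap Q^*\ne\emptyset$. So $S^Q$ does not change on $Q^*$ when $Q$ is replaced by its parent. If all ancestors of a light cube $Q$ are light, it follows that $S^Q=0$ on $Q^*$. Otherwise $S^Q=S^P$ on $Q^*$ for some light cube $P\supset Q$ with a heavy parent. There are $O(m)$ such cubes $P$. For each of them, Lemma 2.1(b) and (3.3) give $\sum_{Q\subset P}\beta_Q(S^P)^\tau\lesssim g_P^\tau$.

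Put $u_Q=1$ if $Q$ or its parent is heavy, and $u_Q=w_Q^{\tau(1-1/r)}$ otherwise. We have shown that

$$\sum_Q\beta_Q(S)^\tau\lesssim\sum_Qu_Qg_Q^\tau.$$

Here $0\le u_Q\le1$, and $\sum u_Q\lesssim m$ by (3.2). Thus $u_n^*\lesssim\min(1,m/n)$. Let $1/t=1-\tau/p=\tau\gamma/d$. By Hölder's inequality and Lemma 2.1(a),

$$\sum_Qu_Qg_Q^\tau\le\int F^\tau\sum_Qu_Q|Q|^{-1/t}\chi_Q\lesssim\|S\|_p^\tau\sum_{n\ge1}n^{1/t-1}u_n^*\lesssim m^{\tau\gamma/d}\|S\|_p^\tau.\qquad\square$$

We turn to necessity, abbreviating $\mathcal A^{\alpha/d}_q:=\mathcal A^{\alpha/d}_q(L_p,X_K(\Psi))$. Part (b) below is the self-improvement familiar from joint spectral radius descriptions of the smoothness of refinable functions.

**Proposition 3.2.** *(a) If $\mathcal A^{\alpha/d}_q\subset\mathcal B^\alpha_q$ for some $q$, then $\phi\in B^\alpha$.*

*(b) If $\phi\in B^\alpha$, then $\phi\in B^\gamma$ for some $\gamma>\alpha$.*

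*Proof.* Let $\tau=\tau(\alpha)$.

(a) Both spaces are complete and embed continuously in $L_p$, so the inclusion is bounded by the closed graph theorem. Fix $\psi\in\Psi$. Choose $k_n\in\mathbb Z^d$ so far apart that no $Q^*$ with $|Q|\le1$ meets two of the sets $\operatorname{supp}\psi+k_n$. For $L\ge2$ put

$$f_L:=\sum_{n=1}^Ln^{-1/\tau}\psi(\cdot-k_n).$$

Then $\sigma_m(f_L,X_K(\Psi))\lesssim m^{-\alpha/d}$, and this error is zero for $m\ge L$. Hence $\|f_L\|_{\mathcal B^\alpha_q}\lesssim(\log L)^{1/q}$.

Let $\Gamma$ be a finite nonempty set of cubes with $|Q|\le1$ and $\beta_Q(\psi)>0$. For $Q\in\Gamma$ and $n\le L$ we have $\beta_{Q+k_n}(f_L)=n^{-1/\tau}\beta_Q(\psi)$. If $L^{-1/\tau}\max_\Gamma\beta_Q(\psi)\le t\le\min_\Gamma\beta_Q(\psi)$, it follows that

$$\#\{Q:\beta_Q(f_L)\ge t\}\ge\tfrac12\,t^{-\tau}\sum_{Q\in\Gamma}\beta_Q(\psi)^\tau.$$

For large $L$, (2.1) therefore gives

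$$\|f_L\|_{\mathcal B^\alpha_q}\gtrsim\Big(\sum_{Q\in\Gamma}\beta_Q(\psi)^\tau\Big)^{1/\tau}(\log L-C_\Gamma)^{1/q},$$

with an implied constant independent of $\Gamma$. Letting $L\to\infty$, we conclude that $\sum_{|Q|\le1}\beta_Q(\psi)^\tau<\infty$.

Multiplication by $b_\psi(z^{-1})$ is injective on $R$, so its transpose $b_\psi(T)$ is onto the space of all sequences on $\mathbb Z^d$. Choose $u$ such that $b_\psi(T)u$ is the unit sequence at the origin. Then $\phi=\sum_ku_k\psi(\cdot-k)$. On each bounded set, $\phi$ is thus a finite combination of shifts of $\psi$. Since $\phi$ has compact support, $\sum_{|Q|\le1}\beta_Q(\phi)^\tau<\infty$. The larger cubes are covered by (2.2).

(b) For $v\in V_0$ put

$$\rho_l(v):=\sum_{Q\subset Q_0,\ |Q|\le2^{-ld}}\beta_Q(v)^\tau.$$

These quantities are finite, depend only on $v|_U$, and tend to zero as $l\to\infty$. Modulo the subspace $\{\rho_0=0\}$, the function $\rho_0^{1/\tau}$ is a quasi-norm on the finite dimensional space $V_0|_U$. Hence $\rho_{l_0}\le\rho_0/2$ for some $l_0\ge1$.

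For $P=2^{-l}(Q_0+k)\subset Q_0$ let $v^P:=|P|^{1/p}v(2^{-l}(\cdot+k))$. This function is in $V_0$ by refinability, and $\rho_{l+i}(v)=\sum_P\rho_i(v^P)$. It follows that $\rho_{l+l_0}\le\rho_l/2$.

Apply this to finitely many shifts of $\phi$. The sum of $\beta_Q(\phi)^\tau$ over level $l\ge0$ is then $O(2^{-l/l_0})$, and it has $O(2^{ld})$ nonzero terms. By Hölder's inequality, $\sum_Q\beta_Q(\phi)^{\tau'}<\infty$ for $\tau'$ slightly smaller than $\tau$. $\square$

**Proposition 3.3.** *If $\alpha\ge N$, then $\mathcal B^\alpha_q\not\subset\mathcal A^{\alpha/d}_q$ for every $q$.*

*Proof.* We first show that some monomial $g$ of degree $N$ satisfies $g|_U\notin V_0|_U$. We use de Boor's commutation identity [3],

$$\sum_kv(y+k)\phi(x-k)=\sum_k\phi(y+k)v(x-k),\qquad v\in V_0,$$

which follows by a change of the summation index. For $x,y\in Q_0$ it involves $v$ only on $U$.

If there were no such monomial, the identity would hold for all polynomials $v$ of degree at most $N$ and almost all $x,y\in Q_0$. Applying it to integer shifts of $v$ extends it to almost all $x\in\mathbb R^d$. Fixing a suitable $y$, we see that $\sum_kk^\nu\phi(x-k)$ is a polynomial for $|\nu|\le N$. The periodic functions $\sum_k(x-k)^\nu\phi(x-k)$ are then constant. Their Fourier coefficients are nonzero multiples of $\partial^\nu\hat\phi(2\pi k)$, contradicting the maximality of $N$.

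Choose $h\in C_c^\infty$ equal to $g$ on $U$. We claim that

$$\|h-v-S\|_{L_p(U)}\gtrsim(1+m)^{-N/d},\qquad v\in V_0,\ S\in\Sigma_m(X(\phi)),\ m\ge0.\tag{3.4}$$

Use the notation $S^Q$, $E_Q$ of the proof of Proposition 3.1, and take $\varepsilon_0$ from Lemma 2.1(c) for $V_0|_U+\mathbb Cg$. On a given level $j\ge0$ we have $\sum|E_Q|\lesssim m2^{-jd}$. So we can choose $j$ with $2^{jd}\asymp1+m$ such that at least half of the cubes $Q\subset Q_0$ of level $j$ satisfy $|E_Q|\le\varepsilon_0|Q|$.

After rescaling $Q^*$ to $U$, the function $h-v-S^Q$ lies in $2^{-jN}g+V_0|_U$, because $V_0$ contains the polynomials of lower degree. For the selected cubes, Lemma 2.1(c) gives $\int_{Q^*\setminus E_Q}|h-v-S|\gtrsim2^{-jN}|Q|$. Summing over them proves (3.4).

By (3.1) and (3.4), $h\in\mathcal B^\alpha_q\setminus\mathcal A^{\alpha/d}_q$ unless $\alpha=N$ and $q=\infty$. In that case let $\tau=\tau(N)$ and

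$$f:=\sum_{n\ge1}n^{-1/\tau}h(\cdot-k_n).$$

Here the $k_n\in\mathbb Z^d$ are so far apart that no $I^*$ with $|I|\le1$ meets two of the sets $(U\cup\operatorname{supp}h)+k_n$. The map $c\mapsto\sum c_nh(\cdot-k_n)$ is bounded from $\ell^p$ to $L_p$. By Lemma 2.3(b) it is also bounded from $\ell^{\tau(\gamma)}$ to $B^\gamma$ for every $\gamma$. Interpolation gives $f\in\mathcal B^N_\infty$.

Given $S\in\Sigma_m(X(\phi))$, let $m_n$ count its terms with $|I|<1$ and $I^*\cap(U+k_n)\ne\emptyset$. Then $\sum m_n\le m$. Hölder's inequality and (3.4) give

$$\sum_{n\le m}\frac1n\le\Big(\sum_{n\le m}n^{-p/\tau}(1+m_n)^{-pN/d}\Big)^{\tau/p}(2m)^{\tau N/d}\lesssim\big(m^{N/d}\|f-S\|_p\big)^\tau.$$

Hence $f\notin\mathcal A^{N/d}_\infty$. $\square$

**Proposition 3.4.** *Put $\gamma_0:=d(1-1/p)$. Suppose $\Psi$ is degenerate and $\phi\in B^\gamma$ for some $\gamma>\gamma_0$. Then $\mathcal B^\alpha_q\not\subset\mathcal A^{\alpha/d}_q$ for all $\alpha\ge\gamma_0$ and all $q$.*

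*Proof.* The dyadic dilates of the sets $\{\hat\eta^e\ne0\}$ cover $\mathbb R^d\setminus\{0\}$. So there are a Meyer wavelet $\eta$ and a point $\xi_0\ne0$ on the exceptional line with $\hat\eta(\xi_0)\ne0$. Every $S\in\Sigma_m(X_K(\Psi))$ satisfies $\hat S(\xi_0)=0$.

Since $\tau(\gamma_0)=1$, the Littlewood–Paley definition of $\dot B^{\gamma_0}_1(L_1)$ gives $|\hat g(\xi_0)|\lesssim|g|_{B^{\gamma_0}}$ for integrable $g\in B^{\gamma_0}$. Together with $B^{\gamma_0}=(L_p,B^\gamma)_{\gamma_0/\gamma,1}$ this yields

$$|\hat g(\xi_0)|\lesssim\|g\|_p^{1-\gamma_0/\gamma}\,|g|_{B^\gamma}^{\gamma_0/\gamma},\qquad g\in L_1\cap B^\gamma.\tag{3.5}$$

Suppose $f\in L_p$, and $S_n\in\Sigma_{2^n}(X_K(\Psi))$ satisfy $\|f-S_n\|_p\lesssim2^{-n\gamma_0/d}$. Applying Proposition 3.1 to the differences $S_{n+1}-S_n$ and summing, we get

$$|S_n|_{B^\gamma}\lesssim2^{n(\gamma-\gamma_0)/d}.\tag{3.6}$$

Let $\alpha>\gamma_0$ or $q<\infty$. If $\eta$ belonged to $\mathcal A^{\alpha/d}_q$, we could choose $S_n$ with $\|\eta-S_n\|_p=o(2^{-n\gamma_0/d})$. Then (3.5) for $g=\eta-S_n$, together with (3.6), would give $\hat\eta(\xi_0)=0$. Thus $\eta\in\mathcal B^\alpha_q\setminus\mathcal A^{\alpha/d}_q$.

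Let $\alpha=\gamma_0$ and $q=\infty$. Choose distinct $k_\nu\in\mathbb Z^d$ and put

$$f:=\sum_{\nu\ge1}\nu^{-1}e^{ik_\nu\cdot\xi_0}\eta(\cdot-k_\nu).$$

By (2.1), $f\in\mathcal B^{\gamma_0}_\infty$. The sum $f_n$ of its first $2^n$ terms satisfies

$$\|f-f_n\|_p\lesssim2^{-n\gamma_0/d},\qquad|f_n|_{B^\gamma}\lesssim2^{n(\gamma-\gamma_0)/d},\qquad|\hat f_n(\xi_0)|\gtrsim n.$$

If $f$ belonged to $\mathcal A^{\gamma_0/d}_\infty$, then (3.5) for $g=f_n-S_n$ and (3.6) would show that $\hat f_n(\xi_0)$ is bounded. This is a contradiction. $\square$

Combining these results gives the main theorem.

**Theorem 3.5.** *Let $\phi\in L_\infty(\mathbb R^d)$ be a compactly supported refinable function with finite mask, $\int\phi\ne0$, and Strang–Fix order $N$. Let $\Psi$ be a finite nonempty set of nonzero finite linear combinations of the integer shifts of $\phi$. Let $1<p<\infty$, $0<\alpha<\gamma$, $0<q\le\infty$, and let $K\ge0$ be an integer. Then*

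$$\mathcal A^{\alpha/d}_q\big(L_p(\mathbb R^d),X_K(\Psi)\big)=\big(L_p(\mathbb R^d),B^\gamma\big)_{\alpha/\gamma,q}$$

*if and only if all of the following conditions hold:*

1. *$\alpha<N$;*
2. *$\phi\in B^\alpha$;*
3. *$\Psi$ is not degenerate, or $\alpha<d(1-1/p)$.*

*In that case the quasi-norms are equivalent.*

*Proof.* Assume conditions 1–3. By Proposition 3.2(b) there are $\alpha<\alpha_1<\alpha_2<N$ with $\phi\in B^{\alpha_2}\subset B^{\alpha_1}$, and with $\alpha_1<d(1-1/p)$ if $\Psi$ is degenerate. Since $X_0(\Psi)\subset X_K(\Psi)$, Propositions 2.5 and 3.1 give the Jackson and Bernstein inequalities of order $\alpha_1/d$ for the pair $(L_p,B^{\alpha_1})$. By the theorem of DeVore and Popov [11], these two inequalities imply

$$\mathcal A^{\alpha/d}_q=(L_p,B^{\alpha_1})_{\alpha/\alpha_1,q}=\mathcal B^\alpha_q,$$

with equivalent quasi-norms.

Conversely, assume the equality. Proposition 3.3 gives condition 1, and Proposition 3.2(a) gives condition 2. By Proposition 3.2(b), $\phi\in B^{\alpha_2}$ for some $\alpha_2>\alpha$. Proposition 3.4 now gives condition 3. $\square$

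*Remark 3.6.* If $\phi\in W^s(L_\infty)$, then conditions 1 and 2 hold for all $\alpha<s$. Condition 2 follows from $\beta_Q(\phi)\lesssim|Q|^{1/p+s/d}$. For condition 1, the refinement equation gives

$$\hat\phi(2^{j+1}\pi k+\xi)\,\hat\phi(2^{-j}\xi)=\hat\phi(\xi)\,\hat\phi(2\pi k+2^{-j}\xi).$$

For $k\ne0$ the left-hand side is $O(2^{-js})$. So $\hat\phi$ vanishes at $2\pi k$ to order at least $s$, and $N\ge s$.

The exact range can be larger than $\alpha<s$. For the univariate cardinal B-spline of order $n$, the equality holds precisely when $\alpha<n$, for every $\Psi$ and every $K\ge0$. The hypothesis $\phi\in W^s(L_\infty)$ reaches only $\alpha<n-1$.

*Remark 3.7.* Let $d\ge2$, let $\phi$ be the tensor product B-spline of order $d+1$, and let $\psi=\phi-\phi(\cdot-e_1)$. Then $\phi\in W^d(L_\infty)$ and its shifts are locally linearly independent. But $\hat\psi$ vanishes on the hyperplane $\xi_1=0$. Hence (1.2) fails for $d(1-1/p)\le\alpha<d$, however large $K$ is. This contradicts Theorem 3.2 as stated in the report [5]. The proof of Proposition 2.4 there uses that a nonzero trigonometric polynomial has no zeros in a punctured neighborhood of the origin, which is guaranteed only for $d=1$. Our comparison is with the report; we have not checked the hypotheses of the journal version.

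*Remark 3.8.* Theorem 3.5 does not identify the approximation classes when one of its conditions fails. It also does not treat $p\le1$ or errors measured in other Triebel–Lizorkin norms.

Framelets are built from the shifts of $\phi(2\cdot)$ rather than those of $\phi$, so $K=0$ in Theorem 3.5 corresponds to oversampling them twice. We end with the resulting version of the theorems on twice oversampled frames in [13, 4]. It requires neither a condition on a dual frame nor independence of the shifts of $\phi$.

**Corollary 3.9.** *Let $\phi$ be as in Theorem 3.5, with $\phi\in W^s(L_\infty)$, $s>0$. Let $\Theta$ be a finite set of finite linear combinations of the functions $\phi(2\cdot-k)$. Suppose that $\{2^{jd/2}\theta(2^j\cdot-k):\theta\in\Theta,\ j\in\mathbb Z,\ k\in\mathbb Z^d\}$ is a frame for $L_2(\mathbb R^d)$. Then*

$$\mathcal A^{\alpha/d}_q(L_p,X_K(\Theta))=\mathcal B^\alpha_q$$

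*for all $K\ge1$, $1<p<\infty$, $0<\alpha<s$ and $0<q\le\infty$.*

*Proof.* Discard zero generators and put $\Psi=\{\theta(\cdot/2):\theta\in\Theta\}$. This is a set of wave packets, and $X_K(\Theta)=X_{K-1}(\Psi)$.

The Calderón sum $\sum_{\theta,j}|\hat\theta(2^j\xi)|^2$ of a frame lies almost everywhere between two positive constants [8]. The upper bound forces $\hat\theta(0)=0$, so $|\hat\theta(\xi)|\lesssim\min(|\xi|,|\xi|^{-s})$. The sum is therefore continuous on $\mathbb R^d\setminus\{0\}$, and hence positive everywhere on this set. Thus $\Psi$ is not degenerate. Apply Theorem 3.5 and Remark 3.6. $\square$
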